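# Explicit Moment Orders for Exact Domain Alignment with Semialgebraic Networks on Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment matching adapts a classifier to a new domain by equating finitely many moments of learned features. Its usual justification, polynomial approximation, requires an order that grows with the desired accuracy. We determine orders at which matching all population cross-moments makes the feature distributions *identical*, when each domain is a mixture of at most $C$ Gaussians of rank at most $n$. We give three results. First, order $(C\delta^n)^{O(1)}$ suffices for every locally bounded semialgebraic feature map of degree $\delta\ge2$. This covers heavy-tailed features whose classical moment problem is indeterminate, and the bound does not involve the weights or the ambient dimensions. Second, for fixed $C$ the optimal order is $d^{\Theta(n)}$ for polynomial features of degree $d\ge n^2\ge4$, and $2^{\Theta(m)}$ for networks with $m$ ReLU gates and inputs of unrestricted rank. Third, for continuous networks with bounded parameters we obtain a multi-source target error bound whose moment order is independent of the accuracy.

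## 1. Introduction

A classifier trained on labeled source domains often fails on an unlabeled target domain. A widely used remedy trains the feature extractor so that all domains have the same low-order feature moments. Peng et al. [1] developed this approach for multiple sources. They bounded the target error by cross-moment divergences up to an order $n_\epsilon$, plus an additive error $\epsilon$. The order comes from the Weierstrass theorem on a compact set and is left unspecified.

This paper asks how many moments align two domains exactly. There are three difficulties.

1. No finite order suffices for arbitrary distributions, so the structure of the network must be used.
2. Multiplicative gates create heavy tails. Even the cube of a Gaussian shares all its moments with other laws [2].
3. Finiteness arguments based on Hilbert's basis theorem give no bound on the order.

We first prove an explicit bound for all semialgebraic features of Gaussian mixtures. It is polynomial in the number of components and in the degree, and singly exponential in the latent dimension. To our knowledge no explicit bound was available even for general polynomials in Gaussian variables. Secondly, we show that this rate of growth is necessary, and we find the optimal rate for ReLU networks. Finally, we derive a target error bound with a fixed moment order. Table 1 compares the results with earlier ones.

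| Features and inputs | Sufficient order | Alignment |
|---|---|---|
| Compactly supported laws [1] | depends on $\epsilon$, not explicit | approximate |
| Gaussian mixtures, no network [3] | $4C-2$ | exact |
| Moment-determinate polynomial families [4] | finite, not explicit | exact |
| **Semialgebraic, degree $\delta$** (this paper) | $(C\delta^n)^{O(1)}$ | exact |
| **$m$ ReLU gates** (this paper) | $4C^2\,16^m$ | exact |

*Table 1. The last two rows assume mixtures of at most $C$ Gaussians as inputs, of rank at most $n$ in the semialgebraic row.*

## 2. Related Work

**Moment-Based Adaptation.** The bound in [1] builds on Ben-David et al. [5]. Zellinger et al. [6] give learning bounds for smooth densities of high entropy. Sandwiching polynomials [7] and polynomial approximation under strongly log-concave laws [8] lead to quantitative guarantees, with degrees that grow as the error shrinks.

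**Identifiability from Moments.** Moitra and Valiant [3] treat Gaussian mixtures. Belkin and Sinha [4] treat moment-determinate families whose moments are polynomial in the parameters. Amir et al. [9] separate finitely supported measures by neural moments. Assaad [10] identifies Gaussian polynomials from moments of correlated copies, which contain more information than the moments used here.

**Vanishing Moments.** The closest quantitative work is by Batenkov and Binyamini [11]. They bound the number of vanishing moments of a piecewise solution of a differential equation on a compact interval, and their bound involves the exponents of the equation at infinity. Controlling such exponents is our main task. Our argument is a potential-theoretic form of the Wronskian and Fuchs-relation estimates of Shidlovskii and of Bertrand and Beukers [12].

**Tools.** We use Bernstein's dimension count in the form given by Oaku [13], the elimination argument of Lipshitz and Zeilberger, and Nilsson's view of parametric integrals as multivalued functions [14]. The radius estimate in Appendix A follows the thickening idea of Basu and Vorobjov [15]. Appendix C uses subanalytic preparation [16] and is modeled on the relative Watson lemma of Malgrange and Ramis [17].

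## 3. The Class of Domains

A function is *semialgebraic* if its graph is a finite Boolean combination of sets defined by polynomial inequalities.

**Definition 1.** A function $F:\mathbb R^n\to\mathbb R$ has *degree at most $\delta$* if it is semialgebraic, is bounded on bounded sets, and the boundary of $\{(z,x):x<F(z)\}$ lies in the zero set of a nonzero polynomial of degree at most $\delta$.

A law on $\mathbb R$ belongs to $\mathcal L(C,n,\delta)$ if it is a mixture of the laws of at most $C$ variables $F_i(Z)$, where $Z\sim N(0,I_n)$ and each $F_i$ has degree at most $\delta$. A law on $\mathbb R^q$ belongs to $\mathcal L(C,n,\delta)$ if all its one-dimensional linear projections do.

A *network with $m$ gates* applies each gate to affine functions of the input and of earlier gate values. Its output is an affine function of the input and the gate values. The gates come from a fixed finite set of continuous semialgebraic functions. Examples are ReLU, maximum, multiplication, and the function $(1+|t|)^{-1/2}$ needed for layer normalization. Sigmoid and softmax gates are not covered.

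## 4. Exact Moment Matching for Multi-Source DA

**Definition 2** ([1]). The cross-moment divergence of order $k$ between two laws on $\mathbb R^q$ is
$$d_{CM^k}(\mu,\nu)=\sum_{|\mathbf i|=k}\Big|\int x^{\mathbf i}\,d\mu-\int x^{\mathbf i}\,d\nu\Big|.$$

We say that *order $K$ suffices* for a class if any two of its laws with $d_{CM^k}=0$ for all $k\le K$ are equal.

**Theorem 1.** *There is an absolute constant $c$ such that, for all $C,n\ge1$ and $\delta\ge2$, order $(C\delta^n)^c$ suffices for $\mathcal L(C,n,\delta)$.*

The proof writes the difference of two distribution functions as the Laplace transform of a volume. All complex continuations of this volume have controlled growth. From their Laplace transforms we build a subharmonic function. Each vanishing moment lowers its growth at infinity by $\log|x|$, so the first nonzero moment cannot come late. A separate argument shows that a nonzero moment exists.

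**Theorem 2.** *Let the inputs be mixtures of at most $C$ Gaussians with covariances of rank at most $n$. The following orders suffice for the feature laws, for all input and output dimensions and all weights. The two domains may use different weights.*

*(a) Polynomial maps of degree at most $d$, where $d\ge2$: order $(Cd^n)^c$.*

*(b) Networks with $m\ge1$ gates: order $C^c\,2^{c'm\min(m,n)}$, where $c'$ depends only on the gate set.*

*(c) Networks with $m$ ReLU gates: order $4C^2\,16^m$, for every $n$.*

### 4.1 Theoretical Insight

A domain is an input law together with a labeling function $f$ taking values $\pm1$. Put $\epsilon_{\mathcal D}(h,h')=\mathbb E\min(1,|h-h'|)$ and $\epsilon_{\mathcal D}(h)=\epsilon_{\mathcal D}(h,f)$. The latter bounds the classification error of $\operatorname{sign}h$.

Fix an architecture and an input class as in Theorem 2, with its order $K$. Fix also the dimensions, and a bound on the weights, means and covariances. For a feature map $G$, let $\mathcal H_G$ be the set of affine functions of $G$ whose coefficients obey that bound. Write $G_\#\mu$ for the feature law under the input law $\mu$.

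**Theorem 3.** *For every $\epsilon>0$ there is a constant $a_\epsilon$, depending only on $\epsilon$ and the class just fixed, with the following property. For all sources $\mu_j$ and targets $\mu_T$ in the class, all $G$, all $h\in\mathcal H_G$ and all probability vectors $\alpha$,*
$$\epsilon_T(h)\le\epsilon+\sum_j\alpha_j\Big(\epsilon_j(h)+\lambda_j+a_\epsilon\sum_{k\le K}d_{CM^k}(G_\#\mu_j,G_\#\mu_T)\Big),$$
*where $\lambda_j=\min_{h'\in\mathcal H_G}\{\epsilon_j(h')+\epsilon_T(h')\}$.*

If the divergences vanish, the additive $\epsilon$ can be removed. Since $K$ and $a_\epsilon$ do not depend on $G$, the bound holds throughout training. The constant $a_\epsilon$ comes from compactness and is not explicit.

## 5. Lower Bounds

### 5.1 Polynomial Features

**Theorem 4.** *Let $d\ge2$. There are two polynomials of degree at most $d$ in $n$ standard Gaussian variables that have different laws and equal moments of all orders below $\binom{n+d-2}{n}$.*

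For $n\ge2$ and $d\ge n^2$ this number is at least $d^{n/2}$. Thus the exponent of $\delta$ in Theorem 1 must be linear in $n$.

### 5.2 ReLU Features

**Theorem 5.** *For every $L\ge2$ there are two networks $\mathbb R^L\to\mathbb R^2$ with at most $3L$ ReLU gates such that, on standard Gaussian input, the outputs have mutually singular laws and equal cross-moments of all orders below $2^{L-1}$.*

### 5.3 Effect of Category Number

If each category contributes one Gaussian, then $C$ is the number of categories. The order must grow with $C$ even for a fixed network and a fixed accuracy.

**Theorem 6.** *There are a polynomial $G:\mathbb R^{12}\to\mathbb R$ of degree 8 and constants $B,c_0>0$ with the following property. For every $K$, there are two mixtures of at most $K+2$ possibly degenerate Gaussians, with means and covariances bounded by $B$, that give $G$ the same first $K$ moments and values of $\mathbb E|G|$ differing by $c_0$.*

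## 6. Conclusion

For semialgebraic features of finite Gaussian mixtures, an explicitly bounded number of moments gives exact alignment. The bounds have the optimal rate of growth for ReLU networks and for polynomials of large degree. They concern population cross-moments. We give no sample complexity and do not compute $c$. For general gate sets containing ReLU, and fixed $C$, a gap remains between $2^{\Omega(m)}$ and $2^{O(m^2)}$.

## Appendix

Section A continues the volume function to complex arguments. Section B bounds the index of the first nonzero moment, and Section C shows that there is one. Section D proves Theorems 1–3, and Section E proves Theorems 4–6.

In Sections A–C, fix $\mu,\nu\in\mathcal L(C,n,\delta)$ on $\mathbb R$, and write $\mu-\nu=\sum_{i\le2C}w_i\operatorname{Law}F_i(Z)$. Put $D(x)=\mu(x,\infty)-\nu(x,\infty)$ and
$$g(x,r)=(2\pi)^{-n/2}\sum_iw_i\int_{|z|^2<2r}\big(\mathbf 1_{x<F_i(z)}-\mathbf 1_{x<0}\big)\,dz.$$
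Fubini's theorem gives
$$D(x)=\int_0^\infty e^{-r}g(x,r)\,dr,\qquad k\int x^{k-1}D(x)\,dx=\int x^k\,d(\mu-\nu).\tag{1}$$
Locally bounded semialgebraic functions grow polynomially. So there are a constant $A$ and an integer $b\ge1$ such that, for $r\ge0$,
$$|g|\le A(1+r)^{n/2},\qquad g(x,r)=0\ \text{ if }|x|>A(1+r)^b.\tag{2}$$

Constants in $\lesssim$ may depend on all the fixed data. The constants in exponents written $O(1)$ or $O(n)$ are absolute.

### A. The Volume Function

We use three standard facts.

- **Hardt triviality** [18]. A semialgebraic family of pairs of sets is semialgebraically trivial over each cell of some finite partition of its base.
- **Generic triviality** [19, 20]. A complex algebraic family is locally semialgebraically trivial outside a proper algebraic subset of its base.
- **Bézout's inequality** [21]. A variety in $\mathbb C^p$ defined by $k$ equations of degree at most $e$ has total degree at most $e^{\min(k,p)}$. The closure of an affine image has no larger degree. A proper subvariety of total degree $E$ lies in a hypersurface of degree at most $E$.

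By a *local system* we mean a family of finite-dimensional spaces of holomorphic germs that is preserved by analytic continuation along every path.

**Lemma 1.** *There are $N\le(C\delta^n)^{O(1)}$, a nonzero polynomial $\Delta(x,r)$ of degree at most $N$, and a local system $\mathcal V$ of rank at most $N$ on $\{\Delta\ne0\}\subset\mathbb C^2$ such that:*

*(i) near each real point with $\Delta\neq0$, $g$ is a section of $\mathcal V$;*

*(ii) for every continuous semialgebraic map $\pi:\Omega\to\{\Delta\ne0\}$ and every section $v$ of $\pi^*\mathcal V$, the values of $v$ satisfy*
$$|v|\lesssim\big(2+|\pi|+\operatorname{dist}(\pi,\{\Delta=0\})^{-1}\big)^N.\tag{3}$$

*Proof.* It suffices to treat one term of $g$, since we can multiply the polynomials and add the local systems. That term is $\int u(z,x,r)\,dz$, where $u$ is bounded and constant on each component of $\{\Psi\ne0\}$. Here
$$\Psi=x\,\Phi(z,x)\Big(2r-\sum z_i^2\Big),$$
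with $\Phi$ from Definition 1. Its degree is at most $e=\delta+3$.

*Step 1: rank and singular curve.* Let $E_k$ be the space of operators of total degree at most $k$ in $x,r,\partial_x,\partial_{z_1},\dots,\partial_{z_n}$. Its dimension is $\binom{k+n+3}{n+3}$. For $P\in E_k$, let $R_P=|\Psi|^{-\lambda}P|\Psi|^\lambda$, a rational function that is polynomial in $\lambda$. Let $W_k$ be spanned by the functions $\lambda^jR_P$ with $P\in E_{k-j}$.

Then $\lambda W_{k-1}\subset W_k$. The elements of $\Psi^kW_k$ are polynomials of degree at most $k$ in $\lambda$ and at most $(e+1)k$ in the other $n+2$ variables. Hence
$$\dim W_{2\kappa}\le3\kappa(2e+2)^{n+2}\tbinom{\kappa+n+2}{n+2}.$$
Take $\kappa=3(n+3)(2e+2)^{n+2}$. For some $k\in(\kappa,2\kappa]$,
$$\dim(W_k/\lambda W_{k-1})\le\kappa^{-1}\dim W_{2\kappa}<\dim E_k.$$
So some nonzero $P\in E_k$ has $R_P\in\lambda W_{k-1}$.

For large $\operatorname{Re}\lambda$ the function $u|\Psi|^\lambda$ is $C^k$. Therefore $P(u|\Psi|^\lambda)=\lambda P'(\lambda)(u|\Psi|^\lambda)$, for an operator $P'$ polynomial in $\lambda$. This identity of distributions continues analytically to $\operatorname{Re}\lambda>0$. Letting $\lambda\to0$ gives $Pu=0$.

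Write $P=\sum_\beta\partial_z^\beta P_\beta(x,r,\partial_x)$, and choose $\beta$ of least length with $P_\beta\ne0$. Integrating $Pu=0$ against $z^\beta$ gives $P_\beta g=0$. The same argument gives an equation in $\partial_r$ alone.

Let $\{\Delta=0\}$ consist of the zeros of the two leading coefficients and the at most $\delta+1$ lines on which $\Psi(\cdot,x,r)\equiv0$. Off this curve the two equations define an integrable connection of rank at most $4\kappa^2$. Thus $g$, which is continuous there, is analytic and continues along all complex paths. Let $\mathcal V$ be spanned by these continuations. This proves (i).

*Step 2: sections are periods.* Write $y=(x,r)$, $Y_y=\{z\in\mathbb C^n:\Psi(z,y)=0\}$ and $\omega=z_1\,dz_2\wedge\dots\wedge dz_n$. The family $Y_y$ is locally trivial off some curve $\Delta'$ containing $\{\Delta=0\}$. We need no bound on the degree of $\Delta'$.

A holomorphic $n$-form vanishes on semialgebraic chains in a variety of dimension $n-1$. So the period $\int_\gamma\omega$ depends only on the class of $\gamma$ in $H_{n-1}(Y_y;\mathbb C)$.

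The period of a locally constant class is holomorphic in $y$. Indeed, it is locally bounded, and it is continuous along segments by Stokes' theorem. Morera's condition on a complex line with coordinate $t$ also follows from Stokes' theorem, because $d\omega\wedge dt$ vanishes on the $n$-dimensional total space over that line.

For real $y$, $g(y)$ is the period over the boundary of the chain $u(\cdot,y)[\mathbb R^n]$. By Hardt triviality this class is locally constant on a dense open set of real $y$. Hence every germ of $\mathcal V$ off $\Delta'$ is a period.

*Step 3: size of the cycles.* Consider the real polynomial map
$$(z,y)\mapsto(y,|\Psi|^2,|z|^2),\qquad \mathbb R^{2n+4}\to\mathbb R^6.$$
Apply Sard's theorem and Bézout's inequality to its complexification. The critical values satisfy an equation $Q(y,\varepsilon,\rho)=0$, where $Q\neq0$ has degree at most $a=(2e)^{2n+6}$. Divide $Q$ by the largest possible power of $\varepsilon$, and let $q_0(y)$ be the leading coefficient of $Q(y,0,\cdot)$. When $q_0(y)\ne0$, all its roots are smaller in modulus than a semialgebraic function $\rho(y)\ge1$ with
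$$\rho(y)\lesssim(1+|y|)^a/|q_0(y)|.$$

Fix $\rho'>\rho(y)$. For small $\varepsilon>0$, no point $(y,\varepsilon,\rho)$ with $\rho(y)\le\rho\le\rho'$ is a critical value. So $\{|\Psi|^2\le\varepsilon,\ |z|^2\le\rho'\}$ deformation retracts onto its part with $|z|^2\le\rho(y)$. For small $\varepsilon$, each of these two sets has the homology of its intersection with $Y_y$. Since $\rho'$ is arbitrary, every homology class of $Y_y$ is represented in the ball $|z|^2\le\rho(y)$.

*Step 4: growth.* For $\theta\in\Omega$, put $\tau(\theta)=\frac12\min(1,\operatorname{dist}(\pi(\theta),\{\Delta=0\}))$. Extend $v$ to the semialgebraic set of pairs $(\theta,y)$ with $|y-\pi(\theta)|<\tau(\theta)$. Discard the pairs with $y\in\Delta'$ or $q_0(y)=0$.

Apply Hardt triviality to $(Y_y,\ Y_y\cap\{|z|^2\le\rho(y)\})$ over the remaining pairs. On each of finitely many cells, $v$ is the period over a semialgebraic family of cycles in that ball. The Cauchy–Crofton formula bounds their volumes by a constant times $\rho(y)^{(n-1)/2}$. Thus $|v|\lesssim\rho(y)^{n/2}$.

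The mean of $\log|q_0|$ over any ball of radius $\tau\le1$ is at least $a\log\tau$ minus a constant. This holds because, after rescaling to the unit ball, $q_0$ has a top-degree coefficient of size $\gtrsim\tau^a$. The sub-mean-value inequality for $\log|v|$ now gives (3) with exponent $na$. ∎

Applying (3) on the balls of Step 4, Cauchy's estimate gives the same bound for $\partial_x^kv$ with exponent $N+k$.

### B. The First Nonzero Moment

**Lemma 2.** *If $\ell$ is the least integer with $\int x^\ell D\,dx\ne0$, then $\ell\le(C\delta^n)^{O(1)}$.*

*Proof.* In Lemma 1 we may take $N\ge2$, and $\Delta$ squarefree and divisible by $r$. Let
$$\mathcal V'=\sum_{j\le N}\mathcal V\cdot(\log\Delta)^j.$$
It has rank $N^{O(1)}$. It satisfies (3) with exponent $N+1$, because a continuous argument of a nonvanishing semialgebraic function is bounded.

Let $\Sigma\subset\mathbb C$ consist of $0$ and the zeros of the leading coefficient and the discriminant of $\Delta$ in $r$. Then $|\Sigma|\le N^{O(1)}$. Put
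$$B(x)=2+|x|+\operatorname{dist}(x,\Sigma)^{-1}.$$
Off $\Sigma$ the roots $\zeta_j(x)$ of $\Delta(x,\cdot)$ are simple. By the usual root bound and the discriminant formula, their moduli and their inverse separations are $\lesssim B^{N^{O(1)}}$.

*Step 1: a filtered local system.* For $x\notin\Sigma$, consider the germs at $x$ of integrals
$$\int_\Gamma e^{-r}v(x,r)\,dr.$$
Here $\Gamma$ avoids the roots, both its ends are rays with direction in $[-\pi/4,\pi/4]$, and $v$ is a branch of $\mathcal V'$ along $\Gamma$. Let $\mathcal S_x$ be their span. Let $\mathcal S_x^a$ be the span of those with $\Gamma\subset\{\operatorname{Re}r>a\}$.

Choose $\eta\in[-\pi/4,\pi/4]$ so that no ray $\zeta_j+e^{i\eta}\mathbb R_+$ meets another root. Let $\Gamma_j$ be the keyhole contour around that ray. Call the integrals over $\Gamma_j$, with $v$ running through a basis, *generators of weight* $\operatorname{Re}\zeta_j(x)$.

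The loops $\Gamma_j$ with $\operatorname{Re}\zeta_j>a$ generate the fundamental group of the punctured half-plane $\operatorname{Re}r>a$. So the generators of weight greater than $a$ span $\mathcal S_x^a$, for every such $\eta$. The same $\eta$ works at nearby points. Hence $\mathcal S$ is a local system of rank $N^{O(1)}$ on $\mathbb C\setminus\Sigma$.

*Step 2: near a real point outside $\Sigma$, $D$ lies in $\mathcal S^a$ for every $a<0$.* Split the integral (1) at the real roots. Each piece is an integral along a path from a root $\zeta\ge0$ to infinity, or a difference of two such integrals. The paths start along the real axis, where the branch $v\in\mathcal V$ is bounded, and stay in $\operatorname{Re}r>0$.

Let $T$ be the monodromy around $\zeta$, and put $\Lambda=\log\Delta/(2\pi i)$. We claim that $(T-1)w=v$ has a solution in the span of the functions $\Lambda^jT^kv$ with $j\le N$. Away from the generalized eigenspace for the eigenvalue $1$, we invert $T-1$. On that eigenspace we use induction on the nilpotency order and the identity
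$$(T-1)\Big[\tbinom{\Lambda}{j+1}v'\Big]=\tbinom{\Lambda}{j}Tv'+\tbinom{\Lambda}{j+1}(T-1)v'.$$

By finite rank and (3), $v$ is a finite sum of terms $(r-\zeta)^\beta\log^j(r-\zeta)$ times holomorphic functions. Since $v$ is bounded on a segment ending at $\zeta$, no power with negative real part occurs. So $w$ has at most logarithmic growth at $\zeta$. The path integral of $e^{-r}v$ therefore equals the keyhole integral of $e^{-r}w$.

These contours lie in $\operatorname{Re}r>0$, apart from an arbitrarily small circle around the fixed root $0$. The assertion follows, at nearby complex $x$ as well.

*Step 3: a subharmonic function.* For nonreal $x$, let
$$S(x)=\int\frac{D(t)}{x-t}\,dt.$$
It continues across $\mathbb R\setminus\Sigma$ from both sides, and the two continuations differ by $2\pi iD$. Thus $\mathcal S^+=\mathcal S+\mathbb CS$ is a local system. Declare $S$ to be a further generator, of weight $0$.

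Let $\varphi(x)$ be the largest total weight of a basis of $\mathcal S_x^+$ made of generators. The greedy algorithm finds such a basis. So $\varphi(x)$ depends only on the dimensions, for $a\in\mathbb R$, of the spans of the generators of weight greater than $a$. By Steps 1 and 2, these spans do not depend on $\eta$, or on which continuation of $S$ is used near the real axis. Locally $\varphi$ is a maximum of finitely many harmonic functions. Hence it is subharmonic on $\mathbb C\setminus\Sigma$.

Let $W\not\equiv0$ be the Wronskian of a basis of $\mathcal S^+$. Continuation around a loop multiplies $W$ by a constant. Multiply $W$ by $\prod_{\sigma\in\Sigma}(x-\sigma)^{ib_\sigma}$, choosing real $b_\sigma$ so that its modulus becomes single-valued. Then
$$U=\log|W|+\varphi$$
is subharmonic on $\mathbb C\setminus\Sigma$ and is not identically $-\infty$.

*Step 4: an upper bound.* Fix a sufficiently long finite list of equally spaced directions in $[-\pi/4,\pi/4]$. At each $x$, one of them makes an angle bounded below with every line joining two roots. Partition $\mathbb C\setminus(\Sigma\cup\mathbb R)$ into finitely many semialgebraic cells, on each of which one such direction $\eta$ works.

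Give the keyholes a radius equal to a small constant times the minimum of $1$ and the root separation. The contours then form semialgebraic families. On them $|\Delta|\gtrsim B^{-N^{O(1)}}$, and so the inverse distance to $\{\Delta=0\}$ is $\lesssim(B+|r|)^{N^{O(1)}}$. By (3), a generator $I$ attached to $\zeta_j$ satisfies
$$|I^{(k)}(x)|\lesssim e^{-\operatorname{Re}\zeta_j(x)}B(x)^{N^{O(1)}},\qquad k\le\operatorname{rank}\mathcal S^+.\tag{4}$$
Also $|S^{(k)}(x)|\lesssim|\operatorname{Im}x|^{-k-1}$.

On each cell there are finitely many bases of generators, and the modulus of the Wronskian of each is comparable to $|W|$. Expand the Wronskian of a basis of largest weight. The exponential factors cancel against $e^{\varphi}$, which leaves
$$e^{U}\lesssim\big(B+|\operatorname{Im}x|^{-1}\big)^{L},\qquad L=N^{O(1)}.$$
Averaging $U$ over discs of radius $1/(2B)$ gives $e^U\lesssim B^{2L}$. Therefore
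$$\tilde U=U+2L\sum_{\sigma\in\Sigma}\log|x-\sigma|$$
extends to a subharmonic function on $\mathbb C$. For large $|x|$ we have $e^{\tilde U}\lesssim|x|^{L'}$, where $L'=2L(1+|\Sigma|)$.

*Step 5: the gain from vanishing moments.* Fix a nonreal ray $x=Re^{i\theta}$. It eventually lies in one cell. Along it, $|S|\asymp R^{-\ell-1}$ and $|S^{(k)}|\lesssim R^{-\ell-1}$.

The weights are semialgebraic functions of $R$. So their order stabilizes, and each one is bounded or tends to $\pm\infty$ like a positive power of $R$. By (4), generators whose weights tend to $+\infty$ decay faster than every power. Hence $S$ is not in their span.

Run the greedy algorithm with $S$ placed first among the generators of bounded weight. The resulting basis contains $S$, and its total weight differs from $\varphi$ by a bounded amount. Expanding its Wronskian gains a factor $R^{-\ell}$. Thus
$$\limsup_{R\to\infty}\frac{\tilde U(Re^{i\theta})}{\log R}\le L'-\ell.$$
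By the uniform bound of Step 4 and Fatou's lemma, the same holds for the circular means of $\tilde U$. These means are finite and nondecreasing in $R$. Hence $\ell\le L'=N^{O(1)}$. ∎

### C. Existence of a Nonzero Moment

A function is *constructible* if it is a finite sum of products of globally subanalytic functions and logarithms of positive ones.

**Theorem** ([16], Theorems 1.3 and 2.4).

*(i) A parametric integral of a constructible function is constructible, provided that it converges absolutely for every parameter.*

*(ii) Given finitely many globally subanalytic functions of $(x,r)$, their domain splits into finitely many cells with the following property. Each open cell has a center $\zeta(x)$, either zero or within a factor $2$ of $r$. With $s=|r-\zeta(x)|>0$, each function has the form*
$$a(x)\,s^q\,V\big(a_1(x)s^{p_1},\dots,a_k(x)s^{p_k}\big).$$
*The exponents are rational, and $\zeta,a,a_i$ are globally subanalytic. The arguments of $V$ are bounded, and $V$ is analytic and nonzero on the closure of their range.*

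Globally subanalytic functions of one variable are convergent Puiseux series near infinity.

**Lemma 3.** *If all moments of $D$ vanish, then $D=0$ almost everywhere.*

*Proof.* Replace $D$ by $D(\sqrt x)-D(-\sqrt x)$, and then by $\sqrt x\,(D(\sqrt x)+D(-\sqrt x))$. In this way we may assume that $D$ lives on $(0,\infty)$, where all its moments vanish. We still have $D=\int_0^\infty e^{-r}g\,dr$, with $g$ constructible and polynomially bounded. By (2), there is a rational $\alpha_0\in(0,1)$ such that $g=0$ when $x$ is large and $r\le x^{\alpha_0}$. In this proof $c$ denotes small positive constants that depend on the data.

*Step 1: pieces.* Apply the cited theorem to the region where $x$ is large and $r>x^{\alpha_0}$. On each cell, $g$ is a finite sum of terms
$$x^qs^{q'}(\log x)^j(\log s)^{j'}\,V\big(\xi,(s/x^{\kappa_1})^{p_1},\dots\big),\qquad\xi=x^{-1/p},\quad p_i\ne0.$$
The arguments of $V$ are bounded, and $V$ is analytic near the closure of their range. We take the integer $p$ sufficiently divisible.

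Form a finite list consisting of $0$, the $\kappa_i$, and the growth exponents of the boundaries of the cell in the variable $s$. Cut the cell along $s=M^{\pm1}x^\lambda$ for each $\lambda$ in the list, with $M$ large. This produces two kinds of pieces.

- *Narrow pieces*, on which $s\asymp x^\lambda$.
- *Wide pieces* $Mx^\lambda<s<x^{\lambda'}/M$, where $\lambda<\lambda'$ are consecutive in the list extended by $\pm\infty$.

On a narrow piece, parametrize $s$ affinely by $t\in[0,1]$. Then $s/x^\lambda$ and the arguments of $V$ are analytic in $(\xi,t)$. So the integrand extends holomorphically to large $|x|$ on the Riemann surface of the logarithm.

On a wide piece, boundedness forces $\kappa_i\ge\lambda'$ when $p_i>0$, and $\kappa_i\le\lambda$ when $p_i<0$. So the arguments of $V$ are small, and the origin lies in the closure of their range. For large $M$ and $x$, $V$ is given by its Taylor series. Thus $g$ extends holomorphically to
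$$\tfrac12M|x|^\lambda<|s|<2|x|^{\lambda'}/M,$$
with polynomial growth when $\arg x$ and $\arg s$ are bounded. If $\lambda=-\infty$, boundedness of $g$ for real $x$ makes all negative powers of $s$ cancel. The singularity at $s=0$ is then at worst logarithmic.

Call $\alpha\in[\alpha_0,1]$ a *level* if it equals $\alpha_0$ or $1$, or if $r\asymp x^\alpha$ on some boundary of a piece. There are finitely many levels, all rational.

*Step 2: an almost holomorphic extension.* Let $\alpha<\alpha'$ be consecutive levels. We construct a smooth function $f$, for $|x|$ large and $|\arg x|\le\pi/(2\alpha)$, such that
$$|f|\le e^{o(|x|^\alpha)},\qquad|\bar\partial f|\lesssim e^{-c|x|^{\alpha'}},\qquad|f(x)-D(x)|\lesssim e^{-cx^{\alpha'}}\ \ (x>0).\tag{5}$$

On narrow pieces, and on pieces with $\zeta\ne0$, the variable $r$ has a single growth exponent. So the curve $r=x^{(\alpha+\alpha')/2}$ lies in a wide piece with $r=s$, $0<\lambda\le\alpha$ and $\lambda'\ge\alpha'$. On all pieces below it, $s$ and $\zeta$ are $\lesssim x^\alpha$. Let $f$ be the sum of the integrals of $e^{-r}g\,ds$ along the following paths.

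- On a narrow piece below, use $t\in[0,1]$.
- On a wide piece below, go from $Mx^\lambda$ along a circle to the argument of $x^{\lambda'}$, then radially to $x^{\lambda'}/M$. Omit the circle if $\lambda=-\infty$.
- On the last piece, go from $Mx^\lambda$ along a circle to the positive axis, then along that axis to $|x|^{\alpha'}/M$.

On paths of the first two kinds, $r=x^\alpha(w+o(1))$ with $w$ real and bounded. Moreover $w\ge0$, since $r>0$ for real $x$. On the last path, $\operatorname{Re}r\ge0$. As $\operatorname{Re}x^\alpha\ge0$, this gives the first bound in (5). Only the final endpoint fails to be holomorphic in $x$, which gives the second bound. The omitted tail gives the third.

*Step 3: passing to the next level.* We show by induction that $\int|D|e^{cx^\alpha}dx<\infty$ at every level $\alpha$. This is clear at $\alpha_0$. Assume it at $\alpha$, and put
$$h(y)=D(y^{1/\alpha})y^{1/\alpha-1},\qquad\tilde f(y)=f(y^{1/\alpha})y^{1/\alpha-1}.$$
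Let $\rho=\alpha'/\alpha$ and $\rho'=\rho/(\rho-1)$.

The function $H(w)=\int_0^\infty e^{wy}h(y)\,dy$ is holomorphic for $\operatorname{Re}w<c$. Let $J\ge2$ be an integer with $J\alpha\in\mathbb N$. The vanishing moments give $\int y^{Jk}h\,dy=0$ for all $k\ge0$. Hence, near $0$,
$$\sum_{\omega^J=1}H(\omega w)=0.\tag{6}$$

Fix a large $R$, and let $\mathcal Q=\{\operatorname{Re}y>R,\ \operatorname{Im}y>0\}$. For $\operatorname{Re}w<0<\operatorname{Im}w$, Stokes' theorem gives
$$H(w)=\int_0^\infty e^{wy}\big(h-\tilde f\mathbf 1_{y>R}\big)dy+\int_R^{R+i\infty}e^{wy}\tilde f\,dy+2i\iint_{\mathcal Q}e^{wy}\,\bar\partial\tilde f.$$
By (5), this formula continues $H$ to the upper half-plane. Conjugation continues it to the lower one. Identity (6) then continues it across the positive axis, so $H$ is entire.

Let $w=a+i\tau$ with $a\ge0$, and put $E(a)=\exp(A'a^{\rho'})$ for a large constant $A'$. The first term of the formula is $\lesssim E(a)$, both uniformly and in $L^2(d\tau)$. For $\tau\ge1$, the other two terms are $\lesssim E(a)/\tau$. The range $\tau\le-1$ follows by conjugation.

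For $|\tau|\le1$ and $a$ large, each point $\omega w$ with $\omega\ne1$ has $|\operatorname{Im}\omega w|\ge1$ or $\operatorname{Re}\omega w\le0$. So (6) gives $|H(w)|\lesssim E(a)$, after enlarging $A'$. The Paley–Wiener theorem for strips now yields
$$\|e^{ay}h\|_2\lesssim E(a)\qquad(a\ge0).$$
Choosing $a=cY^{\rho-1}$ gives $\int_Y^\infty h^2\lesssim e^{-cY^\rho}$. This proves the claim at $\alpha'$.

At level $1$, $D$ has an exponential moment. Its Fourier transform is analytic in a strip and vanishes to infinite order at $0$. Hence $D=0$ almost everywhere. ∎

### D. Proofs of Theorems 1–3

**Proof of Theorem 1.** Equal cross-moments give equal moments for every linear projection. By the Cramér–Wold theorem we may therefore work on $\mathbb R$. If $\mu\ne\nu$, Lemma 3 shows that $D$ has a nonzero moment. By Lemma 2, the first one has index $\ell\le(C\delta^n)^{O(1)}$. By (1), $\mu$ and $\nu$ have different moments of order $\ell+1$. ∎

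**Proof of Theorem 2.** Write each Gaussian component as an affine image of $Z\sim N(0,I_n)$. Let $F(Z)$ be a linear projection of the features.

*(a)* Apply Theorem 1 with $\Phi=x-F(z)$.

*(b)* The function $F$ depends on $O(m)$ linear forms in $z$, so we may assume $n=O(m)$. For each gate $t=\gamma(s)$ there is a finite list of polynomials $A_i(s,t)$ such that, for every $s$, some $A_i(s,\cdot)$ is nonzero and vanishes at $\gamma(s)$.

Choose one polynomial for each of the $m$ gates, which can be done in $2^{O(m)}$ ways. Consider the complex solutions $(z,t_1,\dots,t_m)$ of these equations at which no chosen $A_i(s,\cdot)$ vanishes identically. They have finite fibers over $z$. Their closure thus has dimension at most $n$, and it has degree $2^{O(m)}$ by Bézout's inequality.

The graph of $F$ lies in an affine image of the union of these sets. Since $F$ is continuous, it has degree $2^{O(m)}$ in the sense of Definition 1. Apply Theorem 1. The constants in this part depend on the gate set.

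*(c)* The function $F$ is affine on each of at most $2^m$ polyhedra, and each polyhedron has at most $2^m$ faces. For a face $\tau$, put
$$y_\tau(t)=\int_\tau e^{tF(z)-|z|^2/2},$$
with respect to the Euclidean measure on $\tau$. On $\tau$ write $F=b_\tau+a_\tau\cdot z$, with $a_\tau$ parallel to $\tau$. The divergence theorem gives
$$y_\tau'=(b_\tau+t|a_\tau|^2)\,y_\tau-\sum_{\tau'}(a_\tau\cdot n_{\tau'})\,y_{\tau'},$$
where $\tau'$ runs over the facets of $\tau$, with outer normals $n_{\tau'}$.

So the difference of the two moment generating functions is an entire function $f=c_0y$. Here $c_0$ is a constant row vector, and $y'=(A_0+tA_1)y$ is a system of size $M\le2C4^m$. Suppose that $f\not\equiv0$ vanishes to order $\ell$ at $0$.

For every solution $y$ we have $(c_0y)^{(j)}=c_j(t)y$, where $c_j$ is a polynomial row vector of degree at most $j$. Let $k\le M$ be maximal such that $c_0,\dots,c_{k-1}$ are independent over $\mathbb C(t)$. Let $P$ be the matrix with these rows.

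All functions $c_0y$ satisfy one equation of order $k$. We can therefore choose a fundamental matrix $Y$ with $c_0Y_1=f$, and with $c_0Y_i=0$ for $i>k$. Then $P=[W\mid0]\,Y^{-1}$, where $W$ is a $k\times k$ Wronskian matrix. Since $Y^{-1}$ is entire, $\det W$ divides every $k\times k$ minor of $P$. Some minor is a nonzero polynomial of degree at most $k(k-1)/2$. Hence
$$\ell-k+1\le\operatorname{ord}_0\det W\le k(k-1)/2,$$
and $\ell\le M^2\le4C^216^m$. ∎

**Proof of Theorem 3.** Consider the gap $\Gamma=|\epsilon_j(h,h')-\epsilon_T(h,h')|\le1$ and the divergence $d=\sum_{k\le K}d_{CM^k}$. Both are continuous on the compact set of parameters of $(\mu_j,\mu_T,G,h,h')$. By Theorem 2, $d=0$ implies $\Gamma=0$.

So $d$ has a positive minimum $1/a_\epsilon$ on $\{\Gamma\ge\epsilon\}$; if this set is empty, take $a_\epsilon=0$. It follows that $\Gamma\le\epsilon+a_\epsilon d$ everywhere. Let $h'$ attain $\lambda_j$. As in [5], the triangle inequality gives $\epsilon_T(h)\le\epsilon_j(h)+\lambda_j+\Gamma$. Average over $j$. ∎

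### E. Proofs of the Lower Bounds

**Proof of Theorem 4.** Take a polynomial $h$ of degree $d$ with $d-1$ simple real critical points and distinct critical values. For generic $a_j>0$, the polynomial $p(z)=\sum_ja_jh(z_j)$ has $(d-1)^n$ critical points $\zeta$, which form a grid and have distinct values. For every polynomial $q$, one-dimensional stationary phase gives, as $t\to\infty$,
$$\mathbb E\big[q(Z)e^{itp(Z)}\big]=t^{-n/2}\Big(\sum_\zeta w_\zeta\,q(\zeta)e^{itp(\zeta)}+o(1)\Big),\qquad w_\zeta\ne0.$$
If the left side vanishes for all $t>0$, then $q$ vanishes on the grid. When $\deg q\le d-2$, this forces $q=0$.

So for suitable finitely many $t_i$, the map $p\mapsto(\mathbb Ee^{it_ip})_i$ has real rank at least $N_0=\binom{n+d-2}{n}$ near $p$. Choose a nearby point where the map to the first $N_0-1$ moments has locally constant rank. Its level set there is a manifold of codimension less than $N_0$. The characteristic function cannot be constant on this manifold. ∎

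**Proof of Theorem 5.** Identify $\mathbb R^2$ with $\mathbb C$. Put $\eta=2\pi/2^L$ and $s=\min_l|z_l|$. Start from $x=se^{i\phi}$, where $\phi\in\{0,\eta\}$. For $l=1,\dots,L$, reflect $x$ in the line at angle $2^{l-1}\eta$ if $z_l<0$.

Before step $l$ we have $0\le\arg x\le2^{l-1}\eta\le\pi$. So the distance $u$ from $x$ to that line is a linear function of $x$, and $0\le u\le s\le|z_l|$. The step adds to $x$ a fixed unit normal multiplied by $2\min(u,\operatorname{ReLU}(-z_l))$. The whole construction uses $3L-1$ gates.

The signs of the $z_l$ are independent of $s$. The final angle is thus independent of $s$ and uniform on $\pm\phi+2\eta\mathbb Z$ modulo $2\pi$. Hence $\mathbb Ex^a\bar x^b$ vanishes for $0<|a-b|<2^{L-1}$, and equals $\mathbb Es^{2a}$ for $a=b$. The two values of $\phi$ give laws carried by disjoint sets of open rays. ∎

**Proof of Theorem 6.** For $x_1,x_2,x_3\in\mathbb R^2$ put $A=|x_1|^4+|x_2|^2-|x_3|^2$, and let $G(x',x'')=A(x')^2-A(x'')^2$. Take all blocks to be bounded multiples of one vector $Z\sim N(0,I_2)$. The variable $E=|Z|^2/2$ is exponential, and $G$ realizes
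$$p_\pm=\kappa E^2(E\pm\rho)^2\qquad\text{whenever }|\kappa|\le1,\ |\kappa|\rho^2\le4.$$
Point masses realize the constants in $[-1,1]$. Call all these laws *admissible*.

Put $\rho=2\sqrt h$. Since $p_-(E+\rho)=p_+(E)$, the tails cancel, and for a test function $f$,
$$\mathbb Ef(p_-)-e^{-\rho}\,\mathbb Ef(p_+)=e^{-\sqrt h}\int_0^hf(\kappa u^2)\frac{\cosh\sqrt{h-u}}{\sqrt{h-u}}\,du.$$
The kernels $\cosh\sqrt u/\sqrt u$ and $\cos\sqrt u/\sqrt u$ have Laplace transforms $\sqrt{\pi/s}\,e^{\pm1/(4s)}$. Their convolution is therefore the constant $\pi$.

For $|x|\ge1$, take $\kappa=1/x$. Multiply the last display by $e^{\sqrt h}$ and convolve with the second kernel over $0<h<|x|$. This expresses the law of $xU^2$, with $U$ uniform on $[0,1]$, as a signed mixture of admissible laws. The mixing measure has total variation at most $2e^{\sqrt{|x|}}$. For $|x|<1$, a mixture of constants does the same.

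Let $w(x)=e^{-|x|^{2/3}}\cos(\sqrt3\,|x|^{2/3})$. The Gamma integral gives $\int x^kw\,dx=0$ for all $k\ge0$, and $\int|x|w\,dx=-3/4$. So
$$\int\operatorname{Law}(xU^2)\,w(x)\,dx$$
is a signed mixture of admissible laws whose mixing measure has finite total variation. All its moments vanish, and the integral of the absolute value against it is $-1/4$.

The positive and negative parts of the mixing measure have equal mass. Normalizing them gives two Gaussian mixtures under which $G$ has the same moments, while the values of $\mathbb E|G|$ differ by some $c_0>0$. By Richter's form of Carathéodory's theorem, the integrals of $K+1$ integrable functions against a probability measure are reproduced by a probability measure with at most $K+2$ atoms. Apply this to each mixing measure, with the first $K$ moments and $\mathbb E|G|$ as the functions. ∎
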